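\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ph}[1]{\langle #1\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{\LARGE\bf State estimation of multi-clock timed automata without reinitialized observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact state estimation for timed automata with $k$ clocks, unobservable transitions and resets to intervals. Gao, Lefebvre, Seatzu, Li and Giua proposed an offline observer for a single clock that is reset by every observable transition. We remove both restrictions. A finite observer that stores $m$ past timestamps and recovers all consistent discrete states and clock values exists if and only if a parameter of the automaton, its width, is at most $m$. This is decidable for each given $m$, and the observer can be constructed offline. Finiteness of the width is undecidable, already for one clock when open guards are allowed. For every fixed automaton, whatever its width, we give an exact estimator that processes the $n$-th observation in worst-case time $O(n^{k-1}\log n)$. For $k=1$ this is optimal in the algebraic computation tree model. For $k\geq2$ the exponent is optimal under the Strong Exponential Time Hypothesis.
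\end{abstract}

\section{Introduction}

For a logical \emph{discrete event system} (DES), state estimation is settled by the observer, a finite automaton that is built once and then needs one table lookup per observed event \cite{CL}. When events carry real timestamps, the set of consistent states may depend on arbitrarily many of them. Two questions then arise: when a finite observer exists, and how much work each observation requires when none does.

In the timed DES literature, observers have been obtained by restricting the resets. The constructions of \cite{li,zhang} apply to models whose single clock restarts at every event. Gao, Lefebvre, Seatzu, Li and Giua \cite{gao} allow unobservable transitions to preserve the clock. They require every observable transition to reset it, an assumption called \emph{reinitialized observations} (RO), and leave multiple clocks as future work.

In the timed automata literature, Tripakis \cite{tri} estimates the state of a general automaton online, by a symbolic exploration after each event. For one clock, Bouyer et al.\ \cite{mark} precompute the effect of unobservable transitions by means of timed markings. Both methods update an explicit description of the estimate, which may contain $\Omega(n^k)$ isolated points after $n$ observations. Grez et al.\ \cite{grez} achieve constant amortized time per event, for one clock and without unobservable transitions.

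Finite deterministic devices have also been studied for languages. Diagnosers with prescribed resources are synthesized in \cite{bcd}, and a bound on the active clocks of an unfolding is shown to suffice for determinization in \cite{bbbb}. Clemente, Lasota and Pi\'orkowski \cite{clp} decide whether a one-clock automaton without silent transitions has a deterministic equivalent with a given number of clocks. They show that this becomes undecidable with two clocks or with silent transitions.

This paper treats the model of \cite{gao} with any number $k$ of clocks and no condition on resets or on unobservable cycles. The estimate consists of discrete states together with clock values. We prove the following.
\begin{itemize}
\item Assumption RO is replaced by a necessary and sufficient condition (Theorem~\ref{th:obs}). The least number of timestamps that a finite observer must store, besides the latest one, equals the \emph{width} $w(G)$ of the automaton $G$, and $w(G)\leq m$ is decidable. RO implies width $0$. There is no conflict with \cite{clp}, since our observers must recover the clock values as well.
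\item Every fixed automaton has an exact estimator with worst-case time $O(n^{k-1}\log n)$ for the $n$-th observation. In an amortized version, $n$ is replaced by two plus the largest width met so far (Theorem~\ref{th:online}). To our knowledge this is the first bound, in the presence of arbitrary unobservable transitions, that is smaller than the worst-case size of the estimate.
\item For $k=1$, time $\Omega(\log n)$ is necessary in algebraic computation trees, so the constant bound of \cite{grez} does not extend to partial observation in that model. For $k\geq 2$, the exponent $k-1$ is optimal under the Strong Exponential Time Hypothesis (Theorem~\ref{th:low}).
\end{itemize}
Theorem~\ref{th:obs} adapts the use of time automorphisms and least supports in \cite{bl,bkl,clp}. The main new ingredient of Theorem~\ref{th:online} is Proposition~\ref{pr:thin}. It shows that, apart from relabelling, an update reads and writes only $(k-1)$-dimensional data, however many unobservable transitions have occurred.

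Section 2 presents the model and Section 3 the estimation problem. Section 4 introduces phases and the width. Section 5 describes how an estimate changes between observations. Section 6 constructs the observer and the estimator and proves the lower bounds. Section 7 lists open questions.

\section{Background}

Let $\mathbb{I}$ be the set of nonempty intervals of $\mathbb{R}_{\geq0}$, closed or not, with endpoints in $\mathbb{N}\cup\{\infty\}$. The \emph{phase} of a real number $s$ is $\ph{s}=s-\lfloor s\rfloor$. The \emph{order type} of a tuple of reals records which of $<,=,>$ holds between any two entries. ``Increasing'' always means strictly increasing.

\begin{definition}
A \emph{timed finite automaton} (TFA) with $k\geq1$ clocks is a tuple $G=(X,E,\Delta,\Gamma,Reset,X_0)$. Here $X$ is a finite set of discrete states, $X_0\subseteq X$ is the set of initial ones, and $E=E_o\,\dot\cup\,E_{uo}$ is a finite set of observable and unobservable events. Each transition $\delta$ of the finite set $\Delta$ has a source, an event, a target, a guard $\Gamma(\delta)\in\mathbb{I}^k$ and a reset $Reset(\delta)\in(\mathbb{I}\cup\{id\})^k$.\hfill$\square$
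\end{definition}

A \emph{timed state} is a pair $(x,\theta)\in X\times\mathbb{R}_{\geq0}^k$. All clocks grow at rate one. A transition $\delta$ with source $x$ may fire when $\theta_j\in\Gamma(\delta)_j$ for all $j$. Clock $j$ then keeps its value if $Reset(\delta)_j=id$, and otherwise takes any value in $Reset(\delta)_j$. An \emph{evolution} is a finite sequence of delays, possibly zero, and firings. The automaton starts at time $0$ in $X_0$ with all clocks at $0$. The model of \cite{gao} is the case of one clock and closed intervals.

Fix an integer $M\geq 1$ larger than all finite endpoints in $G$. Clock values that are at least $M$ satisfy the same guards, and stay at least $M$ until they are reset. As usual we identify them with a single value $\infty$. All sets of timed states below are understood modulo this identification.

\begin{example}\label{ex:one}
Let $G_1$ have one clock, $X_0=\{x_0\}$, $E_o=\{a\}$, $E_{uo}=\{u\}$ and the following transitions.
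\begin{center}
\begin{tabular}{c|c|c||c|c|c}
$\delta$&$\Gamma$&$Reset$&$\delta$&$\Gamma$&$Reset$\\\hline
$(x_0,a,x_0)$&$[0,2]$&$[0,0]$&$(x_1,a,x_1)$&$[0,1]$&$id$\\
$(x_0,a,x_1)$&$[0,2]$&$[0,0]$&$(x_1,a,x_2)$&$[1,1]$&$[0,0]$\\
$(x_1,u,x_1)$&$[1,1]$&$[0,0]$&$(x_2,a,x_2)$&$[0,2]$&$[0,0]$
\end{tabular}
\end{center}
Only one transition violates RO. Let $a$ be observed at times $t_i\in(i-1,i)$, $i=1,\dots,n$. An evolution that enters $x_1$ at $t_i$ has clock value congruent to $t-t_i$ modulo $1$ while it stays there. So $x_2$ can be reached if and only if two of the $t_i$ have the same phase.\hfill$\square$
\end{example}

\section{Problem Statement}

An \emph{observation} is a word $\sigma=(e_1,t_1)\cdots(e_n,t_n)$ with $e_i\in E_o$ and $0=t_0\leq t_1\leq\dots\leq t_n$. The empty word is $\lambda$. An evolution \emph{produces} the sequence of its observable events with their times.

\begin{definition}
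For $t\geq t_n$, the \emph{estimate} $\Y(\sigma,t)$ is the set of timed states reached at time $t$ by evolutions that start in an initial state at time $0$ and produce $\sigma$. Its projection on $X$ is $\X(\sigma,t)$. We write $\Y(\sigma)=\Y(\sigma,t_n)$.\hfill$\square$
\end{definition}

The problem is to maintain $\Y(\sigma)$ as $\sigma$ grows, and to report $\X(\sigma,t)$, with the possible ranges of the clocks, at any requested time $t$.

Running times refer to a unit-cost RAM, and constants in $O(\cdot)$ depend on $G$ only. A timestamp is supplied as its integer part and its phase. Our algorithms only copy and compare phases. Integer parts are subtracted, compared and reduced modulo a constant.

\begin{remark}
We do not use Theorems 1 and 2 of the arXiv version of \cite{gao}, because adding the duration ranges of zones may overestimate reachability. Take a chain of three unobservable transitions whose guards and resets are $([0,0],[0,0])$, $([0,1],id)$ and $([1,1],[0,0])$. Traversing it takes one time unit. Yet the zone run that fires the second transition in $(0,1)$ is assigned the range $(0,1)\oplus(0,1)=(0,2)$. The representation below avoids this loss.\hfill$\square$
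\end{remark}

\section{Phase representation}

The quantity $t-\theta_j$ does not change while time passes. We describe clock $j$ by the phase of this quantity, as in the translation of timed automata to register automata \cite{fhl}.

\begin{definition}
The \emph{code} of $(x,\theta)$ at time $t$ is the pair $(v,z)$ defined as follows. The tuple $z=(z_1,\dots,z_r)$ lists in increasing order the distinct values $\ph{t-\theta_j}$ with $\theta_j\neq\infty$. The \emph{mode} $v$ records $x$ and, for each $j$, either that $\theta_j=\infty$, or $\lfloor\theta_j\rfloor$ together with the index $i$ such that $z_i=\ph{t-\theta_j}$. The \emph{arity} of $v$ is $r\in\{0,\dots,k\}$. The finite set of modes is $V$, and $V_k$ is the set of modes of arity $k$.\hfill$\square$
\end{definition}

Since $\theta_j=\lfloor\theta_j\rfloor+\ph{t-z_i}$, coding at a given time is a bijection. A set of timed states is thus coded by a family $(R_v)_{v\in V}$ of sets of increasing tuples over $[0,1)$.

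\begin{definition}
Let $P\subset[0,1)$ be finite with $0\in P$. Its \emph{atoms} are the singletons of $P$ and the components of $[0,1)\setminus P$, in their natural order. A \emph{cell} is a product $c=c_1\times\dots\times c_r$ of atoms. It is \emph{proper} if it contains an increasing tuple, that is, if $c_1\leq\dots\leq c_r$ and only open atoms are repeated. The set $P$ \emph{supports} a set $R$ of increasing tuples if every cell that meets $R$ has all its increasing tuples in $R$. It supports a set of timed states, at a given time, if it supports every $R_v$ in its code.\hfill$\square$
\end{definition}

A \emph{retiming} is an increasing bijection $g$ of $\mathbb{R}$ with $g(0)=0$ and $g(s+1)=g(s)+1$. It preserves integer parts, and $\ph{g(s)}=g(\ph{s})$. By linear interpolation, every increasing map between finite subsets of $[0,1)$ that sends $0$ to $0$ extends to a retiming. The next two lemmas are versions of known facts \cite{bl,bkl,clp}.

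\begin{lemma}\label{le:inv}
In an evolution, replace each time $t$ by $g(t)$, and each clock value $\theta_j$ at time $t$ by $g(t)-g(t-\theta_j)$. The result is an evolution with the same transitions, and each code $(v,z)$ becomes $(v,g(z))$.
\end{lemma}
\begin{proof}
We argue before identifying large values. For an integer $b$ we have $g(t-b)=g(t)-b$, so $\theta_j$ and $g(t)-g(t-\theta_j)$ compare with $b$ in the same way. Guards, reset intervals and integer parts are therefore preserved. Between resets, $t-\theta_j$ is constant, and so is its image $g(t-\theta_j)$. Finally, $g$ preserves the order of phases.
\end{proof}

\begin{lemma}\label{le:int}
If $P$ and $P'$ support $R$, so does $P\cap P'$.
\end{lemma}
\begin{proof}
The increasing tuples in a cell of $P\cap P'$ form a convex set, which is open in the coordinates whose atoms are open. Any two of them are therefore joined inside this set by finitely many axis-parallel segments. At each point of such a segment, the moving coordinate lies outside $P$ or outside $P'$. A small move thus stays in one cell of $P$ or in one cell of $P'$. Membership in $R$ is locally constant along the segment, hence constant.
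\end{proof}

The set $\{\ph{t_0},\dots,\ph{t_n}\}$ supports $\Y(\sigma)$. Indeed, two increasing tuples in one of its cells are related by a retiming that fixes $\sigma$, and Lemma~\ref{le:inv} applies. Lemma~\ref{le:int} now justifies the following definition.

\begin{definition}
Let $K(\sigma)$ be the least support of $\Y(\sigma)$ that contains $0$ and $\ph{t_n}$. The \emph{width} of $\sigma$ is $w(\sigma)=|K(\sigma)\setminus\{0,\ph{t_n}\}|$. The \emph{width} of $G$ is $w(G)=\sup_\sigma w(\sigma)$.\hfill$\square$
\end{definition}

The set $K(\sigma)$ is easily computed from any support $P\ni\ph{t_n}$. A phase $a\in P\setminus\{0,\ph{t_n}\}$ lies outside $K(\sigma)$ if and only if $P\setminus\{a\}$ is a support. This means that any two proper cells that merge when $a$ is deleted meet the same sets $R_v$.

\begin{example}
In Example~\ref{ex:one}, suppose the phases of $t_1,\dots,t_n$ are distinct. Then $\Y(\sigma)=\{(x_0,0)\}\cup\{(x_1,\ph{t_n-t_i}):1\leq i\leq n\}$. The states at $x_1$ are coded by the isolated points $\ph{t_i}$. Hence $w(\sigma)=n-1$ and $w(G_1)=\infty$.\hfill$\square$
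\end{example}

\section{Dynamics of the phase representation}

For $e\in E_o$, an \emph{$e$-step} from $t$ to $t'\geq t$ is an evolution between these times that produces $(e,t')$. A \emph{$\lambda$-step} produces nothing. Thus $\Y(\sigma(e,t'))$ and $\Y(\sigma,t')$ are the images of $\Y(\sigma)$ under $e$-steps and $\lambda$-steps from $t_n$ to $t'$. Throughout we write
\[
p=\ph{t},\qquad p'=\ph{t'},\qquad h=\lfloor t'\rfloor-\lfloor t\rfloor,\qquad U=\{0,p,p'\}.
\]

\begin{proposition}\label{pr:table}
There are finite tables $T_{e,h}$, for $e\in E_o\cup\{\lambda\}$ and $h\in\mathbb{N}$, with the following property. An $e$-step leads from code $(v,z)$ at $t$ to code $(v',z')$ at $t'$ if and only if $(v,\tau,v')\in T_{e,h}$, where $\tau$ is the order type of $(z,z',0,p,p')$. The tables are eventually periodic in $h$, and they can be computed together with a threshold and a period.
\end{proposition}
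\begin{proof}
Shifting both times by an integer changes no code. Up to such a shift, two instances with the same $v,v',h,\tau$ are related by a retiming. So the tables exist by Lemma~\ref{le:inv}.

To compute an entry, choose a rational instance and multiply all constants by a common denominator. Add a clock that measures the duration and a flag that records the occurrence of $e$. The question becomes reachability of a union of clock regions. It is decided on the region graph \cite{AD}, which remains valid for diagonal-free guards and resets to intervals \cite{bdfp}.

Let $T_h=(T_{e,h})_e$. For $h\geq1$, a step with parameter $h+1$ is a $\lambda$-step of duration one followed by a step with parameter $h$. Hence $T_{h+1}$ is a fixed function of $T_h$. There are finitely many possible values, and the first repetition among $T_1,T_2,\dots$ gives the threshold and the period.
\end{proof}

Related periodicity results appear in \cite{ros,mark}. We write $[h]$ for the class of $h$ in the resulting finite partition of $\mathbb{N}$. A step transforms a family $(R_v)$ into
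\begin{equation}\label{eq:step}
R'_{v'}=\bigcup_{(v,\tau,v')\in T_{e,h}}\tau(R_v),
\end{equation}
where $\tau(R)$ is the set of $z'$ such that $(z,z',0,p,p')$ has type $\tau$ for some $z\in R$.

Fix $p,p'$ and discard the types that disagree with the order of $0,p,p'$. A \emph{chamber} is the set of increasing tuples in a proper cell of $U$. A type $\tau$ determines the length $r$ and chamber $C$ of $z$, and the length $r'$ and chamber $C'$ of $z'$. We identify increasing tuples with sets. For $z'\in C'$, the tuples $z$ that realize $\tau$ with $z'$ are the increasing tuples of one proper cell $J_1(z')\times\dots\times J_r(z')$ of $U\cup z'$.

\begin{lemma}\label{le:box}
Let $P\supseteq U$ support $R$, and let $z'\in C'$. Then $z'\in\tau(R)$ if and only if some cell $c$ of $P$ meets $R$ and satisfies $c_i\cap J_i(z')\neq\emptyset$ for all $i$. In particular, $P$ supports $\tau(R)$.
\end{lemma}
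\begin{proof}
\textit{(if)} Both $(c_i)$ and $(J_i(z'))$ are nondecreasing and repeat only open intervals. The same therefore holds for $(c_i\cap J_i(z'))$, and we can choose an increasing $z$ in their product. It realizes $\tau$ with $z'$, and lies in $R$ because $P$ supports $R$.

\textit{(only if)} Take the cell of a witness $z$.

Finally, the range of atoms that meet $J_i(z')$ depends only on the atoms containing the endpoints of $J_i(z')$, hence only on the cell of $z'$. So does membership of $z'$ in $C'$.
\end{proof}

Consequently a step adds only $p'$ to a support that contains $p$. Call $\tau$ \emph{rigid} if it says that $r=r'=k$ and $z=z'$. In that case $\tau(R)=R\cap C$. For all other types, a counting argument finds a coordinate that the other tuple constrains from at most one side.

\begin{lemma}\label{le:side}
Let $(z,z')$ realize a nonrigid type with $r=k$. There is an index $i$ such that either $z_i\in U$, or $z_i\notin z'\cup U$ and one of the two neighbours of $z_i$ in the ordered set $z\cup z'\cup U\cup\{1\}$ belongs to $z\cup U\cup\{1\}$. For a nonrigid type with $r'=k$, the same holds with $z$ and $z'$ exchanged.
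\end{lemma}
\begin{proof}
Assume $z\cap U=\emptyset$ and let $d=|z\setminus z'|$. Since the type is nonrigid and $|z'|\leq k=|z|$, we have $d\geq1$ and $|z'\setminus z|\leq d$. If the claim failed, both neighbours of each element of $z\setminus z'$ would lie in $z'\setminus z$. The $d$ left neighbours and the right neighbour of the largest element would then be $d+1$ distinct members of $z'\setminus z$, a contradiction. The second assertion is symmetric.
\end{proof}

The index and the side depend only on $\tau$. A \emph{line in direction $i$} is a set of $k$-dimensional cells obtained by fixing all coordinates but the $i$-th. The \emph{array} of a supported set tells which cells meet it. We use the theorem of Yuan and Atallah \cite{ya}: an array of fixed dimension over an ordered set can be preprocessed in linear time so that the minimum over any box is found in constant time.

\begin{proposition}\label{pr:thin}
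Let $\tau$ be nonrigid. Let $P\supseteq U$ support $R$ and have $N$ atoms, held in a linked list and a balanced search tree. Suppose we are given
\begin{itemize}
\item the array of $R$, if $r<k$;
\item the first and last cell meeting $R\cap C$ on every line, if $r=k$.
\end{itemize}
Then in time $O(N^{k-1}\log N)$ we can compute
\begin{itemize}
\item the array of $\tau(R)$, if $r'<k$;
\item a direction $j$ and, on every line in that direction, the cells meeting $\tau(R)$, if $r'=k$. They form a prefix or a suffix of the interval of cells meeting $C'$.
\end{itemize}
\end{proposition}
\begin{proof}
If $k\geq2$, first number the atoms in time $O(N)$. If $k=1$, all arrays below have one entry and atoms are compared by their endpoints.

\emph{Membership tests.} We show that, after $O(N^{k-1})$ preprocessing, the condition $z'\in\tau(R)$ can be tested in constant time from the cell of $z'\in C'$. Write $J_l=J_l(z')$. If $r<k$, Lemma~\ref{le:box} makes this a box query on the array of $R$.

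Let $r=k$ and take $i$ from Lemma~\ref{le:side}. We treat the case where $z_i\in U$ or the neighbour is on the left; for a right neighbour, reverse the order. For each line in direction $i$, given by the coordinates $(c_l)_{l\neq i}$, let $f((c_l)_{l\neq i})$ be the least $c_i$ such that $c$ meets $R\cap C$, or $+\infty$ if there is none. We claim that $z'\in\tau(R)$ if and only if
\begin{equation}\label{eq:min}
\min\{f((c_l)_{l\neq i}): c_l\text{ meets }J_l\text{ for all }l\neq i\}\ \leq\ \text{the last atom meeting }J_i .
\end{equation}
Necessity follows by taking the cell of a witness. For sufficiency, let $c$ be a cell attaining the minimum. By Lemma~\ref{le:box} it is enough to show that $c_i$ meets $J_i$. If $z_i\in U$, then $c_i=J_i$ because $c$ meets $C$. Otherwise $J_i=(\alpha,\beta)$, and by \eqref{eq:min} $c_i$ contains a point below $\beta$. It also contains a point above $\alpha$:
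\begin{itemize}
\item If the left neighbour is in $U$, it equals $\alpha$, and $c_i$ lies above it because $c$ meets $C$.
\item Otherwise the left neighbour is $z_{i-1}$, so $J_{i-1}$ is $\{\alpha\}$ or $J_i$. Then $c_{i-1}$ contains a point that is at least $\alpha$. As $c$ is proper, $c_i$ contains a larger one.
\end{itemize}
Since $c_i$ is an interval, it meets $J_i$. This proves the claim, and \eqref{eq:min} is one range minimum query in dimension $k-1$.

\emph{Output.} If $r'<k$, test each of the at most $N^{k-1}$ cells. If $r'=k$, apply Lemma~\ref{le:side} to $z'$ and call the index $j$. On a line in direction $j$, the cells meeting $C'$ form an interval whose ends are found in constant time. If $z'_j\in U$, it has at most one cell.

Otherwise suppose, by symmetry, that the left neighbour $b$ of $z'_j$ lies in $z'\cup U$. Let $z'\in\tau(R)$ have witness $z$. Any earlier cell of its line that meets $C'$ contains a tuple $y\in C'$ obtained from $z'$ by lowering coordinate $j$ alone. Since $y$ is increasing and lies in $C'$, we have $b<y_j<z'_j$. Hence $(z,y)$ also realizes $\tau$, and $y\in\tau(R)$. The cells meeting $\tau(R)$ therefore form a prefix of the interval. A descent in the search tree finds its end with $O(\log N)$ tests, on each of the $N^{k-1}$ lines.
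\end{proof}

\section{State estimation of TFA}

We first determine when a finite observer exists. We then give an estimator that works for every TFA, and finally bound the cost of any estimator from below.

\subsection{State estimation with a finite observer}

\begin{definition}
An \emph{observer with $m$ registers} has a finite set $Q$ of control states. After $\sigma$, its configuration is $(q,t_n,s_1,\dots,s_m)$ with $q\in Q$ and $s_i\in\{t_0,\dots,t_n\}$, and $\Y(\sigma)$ is a function of this configuration. On input $(e,t')$, it chooses its next control state, and refills its registers from $t_n,s_1,\dots,s_m$, as a function of the configuration and the input. These functions are arbitrary.

The observer is \emph{tabular} if $q$ lists the cells that make up the code of $\Y(\sigma)$, in terms of the phases of $0,t_n,s_1,\dots,s_m$, and if updates are read from a finite table indexed by $q$, $e$, $[h]$ and the order type of these phases together with $\ph{t'}$.\hfill$\square$
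\end{definition}

\begin{theorem}\label{th:obs}
For a TFA $G$ with $k$ clocks and $m\in\mathbb{N}$, the following are equivalent:
\begin{enumerate}
\item[(a)] $w(G)\leq m$;
\item[(b)] $G$ has a tabular observer with $m$ registers;
\item[(c)] $G$ has an observer with $m$ registers.
\end{enumerate}
Given $G$ and $m$, these conditions are decidable. When they hold, one can construct a tabular observer with at most $(m+2)^2\,2^{|V|(2m+4)^k}$ control states, which also gives $\X(\sigma,t)$ for every $t\geq t_n$ by one table lookup.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). The \emph{pattern} of $\sigma$ consists of $|K(\sigma)|$, the rank of $\ph{t_n}$ in $K(\sigma)$ and, for each $v$, the cells of $K(\sigma)$ that meet $R_v$, with atoms named by their ranks. Observations of width at most $m$ have at most $2m+4$ atoms, so their patterns obey the stated bound.

Let $\sigma'=\sigma(e,t')$. By \eqref{eq:step} and Lemma~\ref{le:box}, $K(\sigma')\subseteq K(\sigma)\cup\{p'\}$. Moreover, the arrays of $\Y(\sigma')$ over $K(\sigma)\cup\{p'\}$ are computable from
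\begin{equation}\label{eq:data}
\text{the pattern of }\sigma,\quad e,\quad [h],\quad\text{the rank of the atom containing }p'.
\end{equation}
Hence so are the ranks of the phases kept in $K(\sigma')$, and the pattern of $\sigma'$. Take patterns as control states. Keep one timestamp for each phase of $K(\sigma)\setminus\{0,\ph{t_n}\}$ in the first registers, in order of phase. This is a tabular observer. With $e=\lambda$, the data \eqref{eq:data} determine $\X(\sigma,t')$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Let $\sigma$ have length $n$ and width $w$. Around the $w$ phases of $K(\sigma)\setminus\{0,\ph{t_n}\}$ choose disjoint open subintervals of $(0,1)$ that contain no other phase of $\sigma$. Choose $b$ points in each. For each of the $b^w$ selections of one point per interval, take a retiming $g$ that moves the $w$ phases to the selected points and fixes the other phases of $\sigma$.

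All the words $g(\sigma)$ end at $t_n$, and $K(g(\sigma))=g(K(\sigma))$ by Lemma~\ref{le:inv}. Their estimates are therefore pairwise distinct. Altogether these words contain at most $(n+1)b$ timestamps, counting $t_0$. Thus $b^w\leq|Q|((n+1)b)^m$ for every $b$, which forces $w\leq m$.

\emph{Decidability.} Starting from the pattern of $\lambda$, compute successors for all data \eqref{eq:data}, requiring $p'\geq p$ when $h=0$. Every such choice is realized by an extension of every observation with the given pattern. So this search generates exactly the patterns of observations. Stop with a negative answer if one has width above $m$. Otherwise the search ends within the stated number of patterns and has built the observer.
\end{proof}

Call a transition \emph{reinitializing} if it is observable and resets every clock. For one clock, RO says that all observable transitions are reinitializing. It is enough to require this once per cycle.

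\begin{corollary}
If all observable transitions are reinitializing, then $w(G)=0$. If every closed path of $G$ that contains an observable transition contains a reinitializing one, then $w(G)\leq|X|-1$.
\end{corollary}
\begin{proof}
A path without reinitializing transitions has at most $d$ observable ones, where $d=0$ in the first case and $d=|X|-1$ in the second. Fix $\sigma$. Let $S_0$ be the set of initial timed states. For $i\geq1$, let $S_i$ be the set of timed states that can be entered by producing the first $i$ events of $\sigma$, ending with a reinitializing transition. Each $S_i$ with $i\geq 1$ is a union of sets $\{x\}\times\prod_j Reset(\delta)_j$. Hence $\{0,\ph{t_i}\}$ supports $S_i$ for all $i$.

The estimate $\Y(\sigma)$ is the union, over $\max(0,n-d)\leq i\leq n$, of the images of $S_i$ under the remaining steps. By Lemma~\ref{le:box}, it is supported by $0$ and the phases of these $t_i$. So $w(\sigma)\leq d$.
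\end{proof}

\begin{example}
Add to $G_1$ a finite counter that allows at most $m+1$ occurrences of $a$. The resulting one-clock TFA has width exactly $m$. Each additional register thus enlarges the class of automata that have an observer.\hfill$\square$
\end{example}

The number $m$ cannot be left out of the input in Theorem~\ref{th:obs}.

\begin{proposition}
For one-clock TFA with open intervals allowed, it is undecidable whether $w(G)<\infty$.
\end{proposition}
\begin{proof}
It is undecidable whether the counters of a counter machine, started at zero, stay bounded: add a step counter to a Minsky machine \cite{minsky}. Given a machine, let the observable events be its instructions. The discrete states are its control states, two states $in_c,out_c$ for each counter $c$, an initial state and a state $err$.

At time $0$, unobservable transitions lead from the initial state to the first control state, and to each $out_c$ with reset $[0,1)$. The states $in_c$ and $out_c$ have unobservable loops with guard $[1,1]$ and reset $[0,0]$. An instruction leads from its source control state to its target with reset $[0,0]$, and from every other control state to $err$, at any clock value. On $in_c$ and $out_c$ it acts without reset as follows.
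\begin{itemize}
\item An increment of $c$ has transitions $out_c\to in_c$ and $in_c\to err$ with guard $[0,0]$, and loops on both states with guard $(0,1)$.
\item A decrement of $c$ acts likewise, with $in_c$ and $out_c$ exchanged.
\item A zero test of $c$ has $in_c\to err$ and a loop on $out_c$, with guard $[0,1)$.
\item Any other instruction loops on both states with guard $[0,1)$.
\end{itemize}
Finally, $err$ has unguarded loops on all events, and unguarded unobservable transitions to all states with reset $[0,\infty)$.

Once $err$ is in the estimate, the estimate consists of all timed states forever and has width $0$. Until then, induction shows that a nonempty $\sigma$ spells a computation of the machine, and that $\Y(\sigma)$ has the following form. It contains the current control state with clock $0$. For each $c$ and $\theta\in[0,1)$, it contains $(in_c,\theta)$ if $\ph{t_n-\theta}\in A_c$ and $(out_c,\theta)$ otherwise, where $A_c$ is a set whose size is the value of $c$. Indeed, an increment inserts the current phase into $A_c$ and a decrement deletes it. An impossible insertion, deletion or zero test reaches $err$.

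For these observations $K(\sigma)=\{0,\ph{t_n}\}\cup\bigcup_cA_c$. Every computation can be timed so as to avoid $err$. Hence $w(G)<\infty$ if and only if the counters are bounded.
\end{proof}

\subsection{State estimation for an arbitrary TFA}

Let $P$ be the current support and $N=2|P|$ its number of atoms. For modes of arity less than $k$ we store the arrays explicitly. The other modes are described by
\[
F(c)=\{v\in V_k: c\text{ meets }R_v\},
\]
which has $N^k$ entries and cannot be rewritten at each step. We use the standard technique of delayed updates in a tree, with summaries designed to match Proposition~\ref{pr:thin}.

\begin{definition}
A \emph{box} is a product $D=B_1\times\dots\times B_k$ of intervals of atoms. Its number of lines is $\partial D=\sum_i\prod_{l\neq i}|B_l|$. The \emph{profile} of an array $F:D\to2^{V_k}$ gives, for each $v$ and each line of $D$, the first and last cell whose entry contains $v$, if any.

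A \emph{tag} on $D$ is a pair $(L,H)$. Here $L$ is a relation on $V_k$, and $H$ assigns to each $v$ and each line a prefix and a suffix of that line, possibly empty. Let $H(c)$ be the set of $v$ for which one of these contains $c$. The tag transforms $F$ into $c\mapsto L(F(c))\cup H(c)$.\hfill$\square$
\end{definition}

\begin{lemma}\label{le:tag}
Each of the following takes time $O(\partial D)$: composing two tags; restricting a tag to a sub-box; assembling a profile from those of $O(1)$ sub-boxes that partition $D$; computing the profile of the transformed array from a tag and the old profile.
\end{lemma}
\begin{proof}
Applying $(L,H)$ and then $(L',H')$ amounts to $(L'\circ L,\,L'(H)\cup H')$. This is a tag, because prefixes of a line are closed under union, and so are suffixes. Restriction and assembly are done line by line.

For the last operation, the profile of a union is obtained by minima and maxima. It remains to find the profile, in direction $i$, of one family of prefixes in direction $j$; suffixes are symmetric. The case $i=j$ is immediate. If $i\neq j$, fix the other $k-2$ coordinates, and let the prefix in row $b\in B_i$ end at $f(b)\in B_j$. Scan the rows upwards, keeping the largest $f(b)$ seen so far. Whenever it grows, the current row is the first one for each newly covered column. A downward scan gives the last rows. This costs $O(|B_i|+|B_j|)$ per plane and $O(\partial D)$ in total.
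\end{proof}

\paragraph{Blocks.} The atoms are linked in a list and grouped into a weight-balanced B-tree \cite{av}. Blocks of level $0$ are atoms. A block of level $\ell\geq1$ is a union of consecutive blocks of level $\ell-1$. It has at most $8^\ell$ atoms and, unless it is the root, at least $8^\ell/4$. The root has at least two children. Consequently each block has at most $32$ children, there are $O(\log N)$ levels, and level $\ell$ has $n_\ell\leq16N/8^\ell$ blocks.

A new phase splits an open atom into three. Going upwards, we cut each block that now exceeds its size at the child boundary nearest its middle, adding a new root when needed. Such a block has at most $8^\ell+2$ atoms and its children have at most $8^{\ell-1}$, so both parts satisfy the bounds.

\paragraph{Nodes.} A \emph{node} of level $\ell$ is a product of $k$ blocks of level $\ell$. Under inclusion the nodes form a tree of bounded degree whose leaves are the cells. A leaf stores a subset of $V_k$, and an inner node stores a tag. The \emph{local array} of a leaf is its value. That of an inner node is obtained by applying its tag to the local arrays of its children. Every node also stores the profile of its local array. We maintain that the local array of the root is $F$.

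Lines are indexed by positions inside the factors of the node, and entries point to atoms. So the data of a node remain valid when an atom outside its factors is split. The total memory is $O(\sum_\ell n_\ell^k8^{\ell(k-1)})=O(N^k)$.

\paragraph{Opening and closing.} Mark at most three atoms. A node is \emph{active} if one of its factors contains a marked atom, or two of its factors coincide. The parent of an active node is active.

To \emph{open} the tree, visit the active inner nodes from the top. Apply the tag of each to its children, updating their tags or values and their profiles, and replace it by the identity. The \emph{pieces} are the active leaves and the inactive children of active nodes. They partition the cells, and after opening their local arrays agree with $F$. To \emph{close} the tree, recompute the profiles of the active nodes from the bottom.

\begin{lemma}\label{le:open}
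The sum of $\partial D$ over active nodes and pieces is $O(N^{k-1}\log N)$, and so is the time for opening and closing. If the singletons of $U$ are marked, then each piece either has no proper cell, or all its cells meet one and the same chamber.
\end{lemma}
\begin{proof}
Level $\ell$ has at most $(3k+\binom k2)n_\ell^{k-1}$ active nodes, each with $\partial D\leq k8^{\ell(k-1)}$. This gives $O(N^{k-1})$ per level, and children add a constant factor. Lemma~\ref{le:tag} gives the time bound.

The last assertion is clear for a leaf. The factors of an inactive node are pairwise disjoint intervals that avoid $U$. So all its tuples have the same order type together with $0,p,p'$.
\end{proof}

In the second case we say that the piece \emph{lies in} that chamber. Algorithm~\ref{alg} performs one step.

\begin{algorithm}[ht]
\caption{Update of the estimate}\label{alg}
\KwIn{The estimate at time $t$ with support $P\ni p$, and $(e,t')$}
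\KwOut{Its image under $e$-steps from $t$ to $t'$}
If $p'\notin P$: mark the atom containing $p'$, open the tree, split the atom, rebalance, and close the tree\;
Mark the singletons of $U$ and open the tree\;
From the profiles of the pieces, find for each $v\in V_k$, chamber $C$ and line the first and last cell meeting $R_v\cap C$\;
Compute $\tau(R_v)$ for each nonrigid $(v,\tau,v')\in T_{e,h}$ by Proposition~\ref{pr:thin}\;
Form the new arrays of arity less than $k$ by \eqref{eq:step}\;
To each piece lying in a chamber $C'$, apply the tag $(L,H)$, where $L$ consists of the pairs $(v,v')$ of the rigid entries of $T_{e,h}$ with chamber $C'$, and $H$ gives to each $v'\in V_k$ its nonrigid images restricted to the piece\;
Close the tree\;
\end{algorithm}

\begin{theorem}\label{th:online}
From any TFA $G$ with $k$ clocks one can construct estimators that maintain $\Y(\sigma)$ exactly, with either of the following guarantees. The constants depend on $G$.
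\begin{enumerate}
\item[(a)] The $n$-th observation takes worst-case time $O(n^{k-1}\log(n+1))$, and the memory is $O(n^k)$.
\item[(b)] Each observation takes amortized time $O(\omega^{k-1}\log\omega)$, and the memory is $O(\omega^k)$, where $\omega-2$ is the largest width of a prefix of $\sigma$.
\end{enumerate}
Within the same time bounds they return, for any $t\geq t_n$, the set $\X(\sigma,t)$ and the clock regions that are possible at each of its states.
\end{theorem}
\begin{proof}
The tables are computed offline. Start with $P=\{0\}$ and $\Y(\lambda)$, and run Algorithm~\ref{alg} on each observation. We check that every line is correct and costs $O(N^{k-1}\log N)$.

In line 1, each leaf that has the split atom as a factor is replaced by at most $3^k$ leaves. The proper ones inherit its value and the others are empty, which is correct because $P$ was a support. When a block is cut, each node having it as a factor is replaced by at most $2^k$ nodes with the same parent, which share out its children. All affected inner nodes are active and carry the identity tag, so the represented sets do not change. Their profiles are rebuilt on closing, within the bound of Lemma~\ref{le:open}. The explicit arrays are copied in time $O(N^{k-1})$. For $k\geq2$, the atoms are renumbered in time $O(N)$.

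By Lemma~\ref{le:open}, the cells meeting a chamber are exactly those of the pieces lying in it. Line 3 is therefore one pass over their profiles. It supplies the input of Proposition~\ref{pr:thin}, which covers lines 4 and 5.

Consider line 6. A rigid type with chamber $C'$ contributes $R_v\cap C'$ to $R'_{v'}$, and this is the effect of $L$. A line of a piece lying in $C'$ is a subinterval of the cells meeting $C'$ on the full line. By Proposition~\ref{pr:thin}, each nonrigid image cuts out a prefix or a suffix of it, in the direction provided there. So $(L,H)$ is a tag, and it is built in time $O(\partial D)$. Pieces without proper cells stay empty. After closing, the structure represents \eqref{eq:step}.

To answer a query, run the algorithm with $e=\lambda$, read the answer after line 6, and undo all writes from a log. The profiles and the explicit arrays show which pairs of a mode and a chamber occur. Such a pair determines the discrete state and the clock region, since the fractional parts of the clocks are the numbers $\ph{p'-z'_i}$. As $N\leq2(n+2)$, part (a) follows.

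For (b), perform a \emph{cleaning} whenever $|P|$ has doubled since the previous cleaning, or since the start. Push all tags to the leaves and compute $K(\sigma)$ as in Section 4, in time $O(N^k)$. Build a new tree by inserting the phases of $K(\sigma)$ one by one, then fill its leaves, profiles and explicit arrays. This costs $O(N^k\log N)$, and is charged to the at least $|P|/2=N/4$ observations received since the previous cleaning. After a cleaning $|P|\leq\omega$, so $|P|\leq2\omega$ after every observation.
\end{proof}

Version (b) needs no knowledge of $w(G)$. It uses constant time and memory whenever the width is finite, although finiteness is undecidable.

\subsection{Lower bounds}

We use the theorem of Ben-Or \cite{benor}: an algebraic computation tree that decides membership in a subset of $\mathbb{R}^n$ with $\gamma$ connected components has depth at least $c_1\log\gamma-c_2n$, for absolute constants $c_1,c_2>0$. The Strong Exponential Time Hypothesis (SETH) \cite{ip} states that for each $\varepsilon>0$ there is $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

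\begin{theorem}\label{th:low}
The following bounds hold for computing $\X(\sigma,t_n)$, even if the $n$ observations are known in advance.
\begin{enumerate}
\item[(a)] For the one-clock TFA $G_1$, every algebraic computation tree has depth $\Omega(n\log n)$.
\item[(b)] For each $k\geq2$ there is a TFA $G_k$ with $k$ clocks and closed intervals for which, under SETH, no algorithm runs in time $O(n^{k-\varepsilon})$ for any $\varepsilon>0$. This holds for rational timestamps with $O(\log n)$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The conditions $t_i\in(i-1,i)$ can be checked with $O(n)$ operations. Under them, $x_2\notin\X(\sigma,t_n)$ if and only if the numbers $t_i-i+1$ are distinct, by Example~\ref{ex:one}. This set of inputs has $n!$ components.

(b) We use the split-and-list method of Williams \cite{wil}. The states of $G_k$ are $x_0,\dots,x_k$ and $x_*$, with $x_0$ initial. Unspecified guards are $[0,1]$ and unspecified resets are $id$. For each $j\in\{1,\dots,k\}$, every state has an unobservable loop that tests $\theta_j=1$ and resets $\theta_j$ to $0$, and loops on two observable events $a_j,b_j$. In addition:
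\begin{itemize}
\item $a_j$ leads from $x_{j-1}$ to $x_j$ and resets $\theta_j$ to $0$;
\item $b_j$ leads from $x_k$ to $x_*$ if $\theta_j=1$;
\item an observable event $\#$ leads from $x_*$ to $x_k$.
\end{itemize}

Take a formula with $\nu$ variables and $d\geq1$ clauses, and split the variables into $k$ groups of size at most $\lceil\nu/k\rceil$. Give the assignments $\alpha$ of the individual groups distinct, equally spaced phases $\phi(\alpha)\in(0,1)$, group after group. For each $\alpha$ of group $j$, the observation contains $a_j$ at time $\phi(\alpha)$, and $b_j$ at time $i+\phi(\alpha)$ whenever $\alpha$ satisfies clause $i$. It also contains $\#$ at time $i+1$ for $i=1,\dots,d$.

An evolution producing this word must reach $x_k$, and so selects one assignment $\alpha_j$ in each group. From then on $\ph{t-\theta_j}=\phi(\alpha_j)$. To produce $\#$ at time $i+1$ it must enter $x_*$ during $(i,i+1)$, which requires some $\alpha_j$ to satisfy clause $i$. Conversely, a satisfying assignment gives such an evolution: reset each clock whenever it reaches $1$, after using $b_j$ if needed.

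Thus $\X(\sigma,t_n)\neq\emptyset$ if and only if the formula is satisfiable. Since $n=O(d\,2^{\nu/k})$, time $O(n^{k-\varepsilon})$ would give time $O(d^k2^{(1-\varepsilon/k)\nu})$, where we may assume $\varepsilon<1$. This contradicts SETH.
\end{proof}

Dividing by $n$ gives the corresponding lower bounds per observation. They apply even to estimators that report discrete states only.

\section{Conclusions and future work}

Exact estimation of timed states requires neither a single clock nor reinitialized observations. The width equals the number of timestamps a finite observer has to store, and any given bound on it can be checked offline. For any width, a fixed automaton with $k$ clocks can be tracked in time $O(n^{k-1}\log n)$ per observation.

Several questions remain. We have not optimized the dependence on $G$, nor determined the complexity of deciding $w(G)\leq m$. We do not know whether the logarithmic factor is needed for $k\geq2$. Finally, an observer that reports only discrete states may need fewer than $w(G)$ registers, and it would be useful to find classes of automata for which this smaller number can be computed.

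\end{document}
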